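\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ga}{\gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pat}{\mathsf{p}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Queueing networks in a fast environment]{Queueing networks in a fast ergodic environment:\\ homogenization and resonance}
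\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multiclass queueing networks with general service times, whose bounded arrival rates and routing probabilities are driven by one fast stationary ergodic environment. Whether the environment averages out depends on the service laws. If these are Rajchman measures, that is, if their Fourier transforms vanish at infinity, then for almost every environment the network converges on finite horizons to the network with averaged coefficients. No mixing is required. The convergence of the queue length distribution is uniform in the age of the system, and extends to steady states, for two families of time-homogeneous, uniformly open networks with finite mean services: infinite server networks, and fluid stable networks with finitely many servers under non-preemptive, non-idling, size-blind disciplines that restart when the network empties.

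The Rajchman condition is sharp. Every other service law yields a two-station network that fails to homogenize and, if its mean is finite, one that is unstable at arbitrarily high speeds although the averaged network is stable. When the environment has a trivial remote past, a finite horizon limit exists for all service laws, but stability can still be lost.
\end{abstract}

\maketitle

\section{Introduction}

The parameters of a service system fluctuate on many time scales. Slow fluctuations, such as daily cycles, are normally written into the model, while fast ones are replaced by their averages. Liu, Honnappa, Tindel and Yip \cite{LHTY1} justified this practice for an infinite server queue with arrival intensity $\la(t)\psi(Z_{t/\ep})$, where $Z$ obeys an ergodic theorem with a polynomial rate. For almost every path of $Z$, their queue converges on a finite horizon to an $M_t/G_t/\infty$ queue as $\ep\to0$. They point out that their analysis depends on having infinitely many servers, and they ask about large times at fixed $\ep$.

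The aim of this paper is to determine when the same simplification is legitimate for a network, on finite horizons and in the long run. We consider a multiclass network with service laws $F_1,\dots,F_K$, in which the arrival rates and routing probabilities at time $t$ are
\begin{equation}\label{eq:coef}
\la_l(t,Z_{t/\ep})\qquad\text{and}\qquad P_{kl}(t,Z_{t/\ep}).
\end{equation}
The coefficients are bounded and continuous in their first argument, and $Z$ is any stationary ergodic process. Since the class of a job fixes its service law, the environment also acts on the services.

In \cite{LHTY1} the environment is consulted only at Poisson arrival times. A network also consults it at service completions, and the position of these instants depends on the values of $Z$ already seen. The network may therefore lock onto the environment and sample it in a biased way, however small $\ep$ is. We call this \emph{resonance}. We show that the service laws which exclude resonance in every ergodic environment are exactly the \emph{Rajchman measures}, defined by
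\begin{equation}\label{eq:rajchman}
\widehat F(\xi):=\int e^{i\xi r}F(\dd r)\longrightarrow0\qquad\text{as }|\xi|\to\infty .
\end{equation}

Write $\PP_Z$ for the quenched probability, that is, the probability given $Z$. Theorem~\ref{thm:finite} states that, under \eqref{eq:rajchman} and for almost every $Z$, the quenched mean of every bounded measurable functional of the history on a finite horizon converges to its value in the averaged network. This holds for any topology and any number of servers, under any discipline that chooses service speeds from a countable set at arrivals and completions.

Our main result, Theorem~\ref{thm:main}, removes the finite horizon. Let $Q^\ep_s$ and $\bar Q_s$ be the queue length vectors of the modulated and averaged networks, started empty at time $s$. Then almost surely
\begin{equation}\label{eq:main}
\lim_{\ep\to0}\ \sup_{s\le0}\ \big\|\PP_Z(Q^\ep_s(0)\in\cdot)-\PP(\bar Q_s(0)\in\cdot)\big\|_{\TV}=0 .
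\end{equation}
Moreover, for each small fixed $\ep$ there is a quenched steady state, and it converges to the steady state of the averaged network. Here we assume that the service laws are Rajchman with finite means, that \eqref{eq:coef} depends on time only through $Z$, and that the network is open uniformly in the environment. The network either consists of infinite server stations, or has finitely many servers and is fluid stable under a non-preemptive, non-idling, size-blind discipline that restarts when the network empties.

Both theorems are sharp (Theorem~\ref{thm:sharp}). Any law violating \eqref{eq:rajchman} produces a two-station network in a periodic environment that does not homogenize. If the law has a finite mean, it also produces a FIFO tandem whose averaged loads are below one but which is unstable along a sequence $\ep\to0$. Thus it is not enough for a service law to be non-lattice, continuous or spread out, while a density is more than is needed.

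Randomness in the environment is only a partial substitute for \eqref{eq:rajchman} (Theorem~\ref{thm:K}). If $Z$ has a trivial remote past, finite horizon homogenization holds for all service laws, with a natural convention for simultaneous completions. Yet in one such environment a single server queue with deterministic services and averaged load below $0.6$ is unstable at arbitrarily high speeds. The limits $\ep\to0$ and $t\to\infty$ then do not commute.

The finite horizon proof combines a likelihood formula with the classical fact that convolution by a Rajchman measure is locally compact on $L^2$. The main new estimate concerns large times (Proposition~\ref{prop:L2}). It says that the event times of the network have a mean density which is bounded in $L^2$ on unit intervals, uniformly in time, in $\ep$ and in the environment. A similar bound holds after conditioning on past events. Hence the network cannot concentrate its activity on the small set of times from which it would see a biased environment. The inequality behind this estimate is of the type introduced by Lasota and Yorke \cite{LY} for expanding maps.

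Besides \cite{LHTY1}, the closest work is that of Zheng, Honnappa and Glynn \cite{ZHG}. They treat continuous functionals of systems in which only the arrivals oscillate, and use a change of measure to show that the paths typically do not converge in total variation. Our likelihood formula extends the one they use. Fluctuations of infinite server queues in fast environments are studied in \cite{HLM,LHTY2}, and Markov-modulated infinite server networks in \cite{JMDW}. For averaging under fast Markov or semi-Markov switching we refer to \cite{An,YZ}, and for Markovian steady states to \cite{APZ}. Jackson networks whose routing reacts to a Markov environment appear in \cite{KDO}. To our knowledge, condition \eqref{eq:rajchman} has not appeared in this literature.

We also use the fluid approach to stability of Rybko and Stolyar \cite{RS} and Dai \cite{Dai}, in a pathwise form close to that of Gamarnik \cite{Ga}. That approach takes a law of large numbers for the routing decisions as an input. In our model the routing decisions are not an exogenous sequence, and Theorem~\ref{thm:sharp} shows that their frequencies can be wrong. Controlling these frequencies is the central step.

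Section~\ref{sec:model} presents the model. Section~\ref{sec:mean} contains the estimates on oscillatory integrals and on the mean measure of the event times. The homogenization theorems are proved in Section~\ref{sec:hom}. Section~\ref{sec:res} treats resonance and closes with open questions.

\section{Basic Notation and Network Model}\label{sec:model}

We write $|q|$ for the $\ell^1$ norm of a vector and $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$.

\subsection{Model for the environment}

\begin{hypothesis}\label{hyp:env}
The probability space $(\Omega,\cF,\PP)$ carries a jointly measurable, measure preserving, ergodic flow $(\theta_t)_{t\in\R}$, and $Z_t=Z_0\circ\theta_t$. The variable $Z_0$ takes values in a measurable space $E$ and has law $\pi$.
\end{hypothesis}

For a function $g(t,z)$ we set $g^\ep(t)=g(t,Z_{t/\ep})$ and $\bar g(t)=\int g(t,z)\pi(\dd z)$. The network is built from additional independent randomness. Probability and expectation for a fixed path of $Z$ are denoted by $\PP_Z$ and $\E_Z$.

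\subsection{Model for the network}\label{sec:network}

\begin{hypothesis}\label{hyp:coef}
For $1\le k,l\le K$, the functions $\la_l(t,z)$ and $P_{kl}(t,z)$ are nonnegative, continuous in $t$ and measurable in $z$. They satisfy $\sum_l\la_l\le\Lambda<\infty$ and $P_{k0}:=1-\sum_{l\ge1}P_{kl}\ge0$. Each $F_k$ is a probability measure on $(0,\infty)$.
\end{hypothesis}

The network is empty at time $s$. Under $\PP_Z$, jobs of the various classes arrive as independent Poisson processes with intensities $\la_l^\ep$. A job entering class $k$ draws an independent service requirement with law $F_k$. If this service ends at time $t$, the job enters class $l$ with probability $P^\ep_{kl}(t)$, where $l=0$ means that it leaves. Arrivals and service completions are called \emph{events}.

At each event, the \emph{discipline} gives every job a service speed, which is kept until the next event. Speeds lie in a fixed countable subset of $[0,1]$. They are measurable functions of the past events, of the requirements drawn so far and of an independent random seed. These functions do not involve $\ep$ or $Z$. This covers FIFO, LIFO, priorities, processor sharing and SRPT, with any number of servers. Since speeds are bounded, a bounded interval almost surely contains finitely many events.

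The \emph{history} $\mathsf H^\ep$ on $[s,T]$ consists of the seed, the list of events with their times, jobs and classes, and the requirements drawn. The vector $Q^\ep_s(t)$ counts the jobs in each class at time $t$. The \emph{averaged network} is defined in the same way from $\bar\la_l$ and $\bar P_{kl}$, and has history $\bar{\mathsf H}$ and queue lengths $\bar Q_s$. A class $k$ is \emph{sensitive} if some $P_{kl}$ depends on $z$.

\begin{remark}
A service law that is a finite mixture, with weights depending on the environment at the time of entry, is obtained by splitting a class. An exponential service with rate $\mu(Z_{t/\ep})\le\mu_*$ is obtained from a class with rate $\mu_*$ whose service is repeated at once with probability $1-\mu(z)/\mu_*$.
\end{remark}

\begin{remark}
Every law with a density is Rajchman, whatever its tail, and so are some singular laws. A law with an atom is not Rajchman, nor is the middle-thirds Cantor law. See \cite{Ly}.
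\end{remark}

\subsection{Setting for large times}

Suppose now that $\la$ and $P$ do not depend on $t$, and that $F_k$ has a finite mean $m_k$. Suppose also that the classes are divided among stations with finitely many unit speed servers, $c$ in total. We call the discipline \emph{regular} if it has the following properties.
\begin{itemize}
\item It is non-preemptive, and no server idles while a job waits at its station.
\item It does not use the requirements of unfinished services.
\item Its decisions depend only on fresh coin tosses and, in a shift invariant way, on the history since the network was last empty.
\end{itemize}

For an interval $I$, let $A_l(I)$ count the external arrivals to class $l$, $D_k(I)$ the completions in class $k$, and $\Phi_{kl}(I)$ the moves from $k$ to $l$. Let $B_k(I)$ be the server time spent on class $k$. The \emph{discrepancy} $\Delta(a,a')$ of a trajectory is the supremum of
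\[
|A_l(I)-\bar\la_l|I||,\qquad|\Phi_{kl}(I)-\bar P_{kl}D_k(I)|,\qquad|B_k(I)-m_kD_k(I)|
\]
over all classes $k,l$ and all $I=(a,t]$ with $t\le a'$.

\begin{definition}\label{def:fluid}
The network is \emph{fluid stable} if there is $\ka\ge1$ with the following property. Let $n_i\to\infty$, and consider trajectories $Q^{(i)}$ compatible with the discipline such that $|Q^{(i)}(a_i)|\le n_i$ and $\Delta^{(i)}(a_i,a_i+\ka n_i)=o(n_i)$. Then every uniform limit $q$ on $[0,\ka]$ of the functions $Q^{(i)}(a_i+n_i\,\cdot)/n_i$ satisfies $q(\ka)=0$.
\end{definition}

\begin{remark}
This is a deterministic condition on the averaged network. Any such limit solves the usual fluid equations
\begin{equation}\label{eq:fluid}
q_l(t)=q_l(0)+\bar\la_lt+\sum_k\bar P_{kl}\frac{b_k(t)}{m_k}-\frac{b_l(t)}{m_l},
\end{equation}
where the $b_k$ are limits of the rescaled $B_k$. It also obeys the non-idling constraints and, under static priorities, the priority constraints. So Definition~\ref{def:fluid} holds whenever the fluid model given by these equations is stable in the sense of \cite{Dai}. When all averaged loads are below one, examples include generalized Jackson networks, feedforward multiclass networks, and reentrant lines under first-buffer-first or last-buffer-first priority \cite{Br,Dai,DW}.
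\end{remark}

\begin{hypothesis}\label{hyp:long}
The functions $\la$ and $P$ do not depend on $t$, and all the means $m_k$ are finite. The network is uniformly open: for a suitable numbering of the classes and some $p_0>0$,
\begin{equation}\label{eq:open}
P_{k0}(z)+\sum_{l>k}P_{kl}(z)\ge p_0\qquad\text{for all $k$ and $z$.}
\end{equation}
In addition, one of the following holds.
\begin{itemize}
\item[(a)] All stations have infinitely many servers, so that every job is served at speed one.
\item[(b)] All stations have finitely many servers, the discipline is regular, and the network is fluid stable.
\end{itemize}
\end{hypothesis}

Condition \eqref{eq:open} holds if no class can be visited twice. It also holds if $\bar P$ has spectral radius less than one and $P_{kl}(z)\ge\alpha\bar P_{kl}$ for some $\alpha>0$ and all $z$, $k\ge1$, $l\ge0$: number the classes by decreasing distance to the exit.

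\section{Oscillatory Integrals and the Mean Measure}\label{sec:mean}

Hypotheses~\ref{hyp:env} and~\ref{hyp:coef} are in force throughout this section.

\subsection{Averages of the environment}

\begin{lemma}\label{lem:weak}
Let $g(t,z)$ be bounded, continuous in $t$ and measurable in $z$, and set $g_n(t,z)=g(\lfloor nt\rfloor/n,z)$. Almost surely, for every bounded interval $I$,
\begin{equation}\label{eq:step}
\lim_{n\to\infty}\limsup_{\ep\to0}\int_I|g^\ep-g_n^\ep|\,\dd t=0,
\end{equation}
and $g^\ep\to\bar g$ weakly in $L^2(I)$ as $\ep\to0$.
\end{lemma}

\begin{proof}
For bounded measurable $f$, Birkhoff's theorem gives almost surely $\int_a^{a'}f(Z_{t/\ep})\dd t\to(a'-a)\pi(f)$ for all $a<a'$. Hence $g_n^\ep\to\bar g_n$ weakly. We may assume that $I$ is closed with integer endpoints. Let $o_n(z)$ be the modulus of continuity of $g(\cdot,z)$ on $I$ at scale $1/n$. It is bounded and measurable, and tends to zero pointwise. The upper limit in \eqref{eq:step} and $\int_I|\bar g-\bar g_n|$ are both at most $|I|\pi(o_n)$, which proves both claims.
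\end{proof}

For $b>0$ let $\phi_b=b^{-1}\one_{[0,b]}$. For $g\in L^2_{\rm loc}(\R)$ let $\|g\|_*=\sup_t\|g\|_{L^2(t,t+1)}$.

\begin{lemma}\label{lem:smooth}
Let $G$ be a finite positive Rajchman measure on $\R$. There is a function $\varrho$, with $\varrho(b)\to0$ as $b\to0$, such that for $0<b\le1$
\[
\|G*(g-\phi_b*g)\|_2\le\varrho(b)\|g\|_2,\qquad\|G*(g-\phi_b*g)\|_*\le\varrho(b)\|g\|_* .
\]
\end{lemma}

\begin{proof}
The measure $\nu_b=G-G*\phi_b$ has Fourier transform $\widehat G(1-\widehat\phi_b)$. Its supremum norm $\varrho_0(b)$ tends to zero, because $\widehat G$ vanishes at infinity and $\widehat\phi_b\to1$ locally uniformly. This gives the first bound.

For the second, fix a unit interval $I$ and an integer $N$. Split $g$ into its part within distance $N+1$ of $I$ and the remainder. Apply the first bound to the former and Minkowski's inequality to the latter:
\[
\|\nu_b*g\|_{L^2(I)}\le\big(\varrho_0(b)\sqrt{2N+3}+2G(\{|r|\ge N\})\big)\|g\|_* .
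\]
Now let $b\to0$ and then $N\to\infty$.
\end{proof}

For the rest of this section, $\la$ and $P$ do not depend on $t$ and all the $F_k$ are Rajchman. Define
\[
f^\ep_{kl}(t)=P^\ep_{kl}(t)-\bar P_{kl},\qquad h^\ep_{kl}(t)=\int f^\ep_{kl}(t+r)F_k(\dd r),\qquad H^\ep=\sum_{k,l=1}^K|h^\ep_{kl}|\le K^2 .
\]
Thus $h^\ep_{kl}(t)$ is the routing bias of a class $k$ service that starts at time $t$. We measure the quality of the environment before time $u$, on scales larger than $R\ge1$, by
\[
\Gamma_\ep(u,R)=\sup_{n\ge R}\frac1n\bigg\{\int_{u-n}^uH^\ep(t)^2\dd t+\sup_{u-n\le a\le u}\Big|\int_a^u(\la^\ep(t)-\bar\la)\dd t\Big|\bigg\}.
\]
This random variable is bounded by a constant, and its law does not depend on $u$.

\begin{lemma}\label{lem:Gamma}
\emph{(i)} Almost surely, $\lim_{\ep\to0}\Gamma_\ep(u,1)=0$ for every $u$.

\emph{(ii)} For every $\eta>0$ there is a deterministic $\ep_0>0$ such that, for each $\ep<\ep_0$, we have $\PP(\Gamma_\ep(0,R)>\eta)\to0$ as $R\to\infty$.
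\end{lemma}

\begin{proof}
By Birkhoff's theorem, the term involving $\la$, divided by $n$, tends to zero as $\ep\to0$ uniformly in $n\ge1$. It also tends to zero as $n\to\infty$ for fixed $\ep$.

For the other term, fix $k,l$ and drop them from the notation. Lemma~\ref{lem:smooth}, applied to the reflection of $F$, and Minkowski's inequality give, for $n,N\ge1$,
\[
\|h^\ep\|_{L^2(u-n,u)}\le\varrho(b)\sqrt{2n}+F((N,\infty))\sqrt n+\|\phi_b*f^\ep\|_{L^2(u-n,u+N)} .
\]
Since $|f^\ep|\le1$, assertion (i) will follow if, for fixed $b$ and $N$,
\begin{equation}\label{eq:localavg}
\lim_{\ep\to0}\ \sup_{n\ge1}\frac1n\int_{u-n}^{u+N}|\phi_b*f^\ep|\,\dd t=0 .
\end{equation}
Let $Y_L=\phi_L*f^1$. This process is stationary, and $\E|Y_L(0)|\to0$ as $L\to\infty$ by ergodicity. We have $Y_L(\cdot/\ep)=\phi_{\ep L}*f^\ep$ and $\|\phi_b-\phi_b*\phi_{\ep L}\|_1\le2\ep L/b$, so
\[
|\phi_b*f^\ep|\le\phi_b*|Y_L(\cdot/\ep)|+2\ep L/b .
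\]
With $N'=|u|+N+2$, the integral of the first term over $(u-n,u+N)$ is at most $\int_{-N'n}^{N'n}|Y_L(t/\ep)|\dd t$. By Birkhoff's theorem, the upper limit of the supremum in \eqref{eq:localavg} is therefore at most $2N'\E|Y_L(0)|$. Letting $L\to\infty$ along the integers proves (i).

For fixed $\ep$, Birkhoff's theorem gives $\Gamma_\ep(0,R)\to\E[H^\ep(0)^2]$ almost surely. This limit is at most $\E\Gamma_\ep(0,1)$, which tends to zero by (i) and bounded convergence. This proves (ii).
\end{proof}

\subsection{Mean measure of the event times}

Lemma~\ref{lem:Gamma} says that $H^\ep$ is small at most times in the sense of Lebesgue measure. We need it to be small at most of the times selected by the network.

Assume in addition Hypothesis~\ref{hyp:long}(b). Fix $Z$, $\ep$ and $s$. In this subsection and in Section~\ref{sec:tight}, \emph{no constant depends on $Z$, $\ep$ or $s$}. Let $M$ be the counting measure of the events. Services start only at events, and at most $c$ start at once.

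Since the discipline is regular, we may draw each requirement when its service starts. Let $\cG_t$ be generated by the events and coin tosses up to time $t$ and by the requirements of the services started by then. We set
\[
G=c\,(F_1+\dots+F_K).
\]

\begin{lemma}\label{lem:count}
There are constants $C,C_1$ such that, for $t\ge s$ and $\ell\ge1$, we have $\E_Z[M((t,t+\ell])^2\mid\cG_t]\le C\ell^2$. The probability that more than $C_1\ell$ services start in $(t,t+\ell]$ is at most $C/\ell$.
\end{lemma}

\begin{proof}
Choose $\beta>0$ with $F_k((\beta,\infty))\ge1/2$ for all $k$. At most $c(1+\ell/\beta)$ services longer than $\beta$ can start in the interval. Given $\cG_t$, the number of starts is thus dominated by the number of fair coin tosses needed to see $\lfloor c(1+\ell/\beta)\rfloor+1$ heads. The number of completions exceeds the number of starts by at most $c$. The number of arrivals is Poisson with mean at most $\Lambda\ell$. Both claims follow, the second by Chebyshev's inequality.
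\end{proof}

\begin{proposition}\label{prop:L2}
There is a constant $C_*$ such that, for all $a\ge s$, $\ell\ge1$ and $A\in\cG_a$, the measure $\E_Z[\one_AM(\cdot)]$ has a density $g_A$ on $(a,a+\ell]$ satisfying
\[
\|g_A\|_{L^2(a,a+\ell)}\le C_*\big(\PP_Z(A)\sqrt\ell+1\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Existence of a density.} Fix $T>a+\ell$, and let $\mu$ be the restriction of $\E_ZM$ to $[s,T]$. It is finite by Lemma~\ref{lem:count}. The mean measure of the class $k$ completions is the convolution of $F_k$ with the mean measure of the class $k$ starts. The latter is at most $c\mu$ on $[s,T]$. Hence
\begin{equation}\label{eq:renewal}
\mu\le\Lambda\one_{[s,T]}\,\dd t+G*\mu .
\end{equation}
As $G$ is carried by $(0,\infty)$, there is $y>0$ with $\int e^{-yr}G(\dd r)\le1/2$. Thus $G^{*i}([0,T-s])\le e^{y(T-s)}2^{-i}$. Iterating \eqref{eq:renewal} shows that $\mu$ has a bounded density $g$, with a bound that depends on $T-s$.

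\emph{Step 2: A uniform bound.} Fix $b\le1$ such that $\varrho(b)\le1/2$ in Lemma~\ref{lem:smooth}. Lemma~\ref{lem:count} gives $\phi_b*g\le C/b$. Writing $G*g=G*(g-\phi_b*g)+G*\phi_b*g$ in \eqref{eq:renewal}, we obtain
\[
\|g\|_*\le\Lambda+\tfrac12\|g\|_*+C .
\]
Since $\|g\|_*$ is finite, it is bounded by a constant that does not depend on $T$.

\emph{Step 3: Restriction to $A$.} The density $g_A$ exists and is at most $g$. Extend it by zero outside $(a,a+\ell]$. Arrivals after time $a$ are independent of $A$. A requirement drawn after $a$ has conditional law $F_k$ given $A$, its class $k$ and its starting time. For the services started by time $a$ we simply bound $\one_A$ by one. This yields, on $(a,a+\ell]$,
\[
g_A\le\Lambda\PP_Z(A)+G*g_A+G*(g\one_{(-\infty,a]}).
\]
By Minkowski's inequality and Step 2, the norm of the last term in $L^2(a,\infty)$ is at most
\[
\int\|g\|_{L^2(a-r,a)}G(\dd r)\le C\int\sqrt{1+r}\,G(\dd r)<\infty .
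\]
The conditional bound of Lemma~\ref{lem:count} gives $\phi_b*g_A\le C\PP_Z(A)/b$, and this function vanishes outside an interval of length $\ell+1$. Lemma~\ref{lem:smooth} therefore yields
\[
\|g_A\|_2\le\tfrac12\|g_A\|_2+C\PP_Z(A)\sqrt\ell+C .
\]
As $\|g_A\|_2$ is finite, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:bias}
For every $\ga>0$ there is a constant $C_\ga$ such that, for $a\ge s$ and $n\ge1$,
\[
\PP_Z\Big(\int_{(a,a+n]}H^\ep\,\dd M>C_*\sqrt n\,\|H^\ep\|_{L^2(a,a+n)}+\ga n\Big)\le C_\ga n^{-1/3}.
\]
\end{corollary}

\begin{proof}
Cut $(a,a+n]$ into $\lfloor n^{1/3}\rfloor$ intervals $I_i=(a_i,a_{i+1}]$ of equal length $\ell\in[n^{2/3},2n^{2/3}]$. Set
\[
X_i=\int_{I_i}H^\ep\,\dd M,\qquad Y_i=\E_Z[X_i\mid\cG_{a_i}],\qquad y_i=C_*\sqrt\ell\,\|H^\ep\|_{L^2(I_i)} .
\]
Apply Proposition~\ref{prop:L2} with $A=\{Y_i>y_i\}$. The Cauchy--Schwarz inequality gives
\[
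\E_Z[\one_AY_i]\le\PP_Z(A)y_i+C_*\|H^\ep\|_{L^2(I_i)} .
\]
Thus $\E_Z(Y_i-y_i)^+\le C\sqrt\ell$, and $\sum_i(Y_i-y_i)^+$ has mean at most $Cn^{2/3}$.

By Lemma~\ref{lem:count}, the martingale sum $\sum_i(X_i-Y_i)$ has variance at most $Cn\ell\le2Cn^{5/3}$. Finally, $\sum_iy_i\le C_*\sqrt n\|H^\ep\|_{L^2(a,a+n)}$ by the Cauchy--Schwarz inequality. The claim follows from the inequalities of Markov and Chebyshev.
\end{proof}

\section{Homogenized Network}\label{sec:hom}

We first identify the limit on a finite horizon. We then prove a tightness estimate that is uniform in time, and combine the two.

\subsection{Limit on a finite horizon}

\begin{theorem}\label{thm:finite}
Assume Hypotheses~\ref{hyp:env} and~\ref{hyp:coef}, and suppose that $F_k$ is Rajchman for every sensitive class $k$. Then for almost every $Z$ the following holds. For all $s<T$, every discipline as in Section~\ref{sec:network} and every bounded measurable function $\varphi$ of the history on $[s,T]$,
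\begin{equation}\label{eq:setwise}
\lim_{\ep\to0}\E_Z[\varphi(\mathsf H^\ep)]=\E[\varphi(\bar{\mathsf H})].
\end{equation}
In particular, $Q^\ep_s$ converges in law to $\bar Q_s$ in the Skorokhod space on $[s,T]$.
\end{theorem}

\begin{proof}
Fix a path of $Z$ for which Lemma~\ref{lem:weak} holds for all the $\la_l$ and $P_{kl}$.

\emph{Step 1: A likelihood formula.} Order the events in $[s,T]$ by time, breaking ties by a fixed rule, and call their times $\tau_1\le\dots\le\tau_n$. The \emph{pattern} $\pat$ of the history records $n$, the ties, the job involved in each event with its old and new class, and all the speeds. There are countably many patterns.

Fix $\pat$. If event $j$ is an arrival, let $x_j=\tau_j$. If it is a completion, let $x_j$ be the requirement just completed. Let $w$ collect the seed and the requirements unfinished at time $T$. For a completion $j$, let $i$ be the last index with $\tau_i<\tau_j$. Then
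\[
x_j=\sum_{h<i}v_h(\tau_{h+1}-\tau_h)+v(\tau_j-\tau_i),
\]
where the speeds $v_h\ge0$ and $v>0$ given to this service are determined by $\pat$. By induction, each $\tau_j$ is a linear form in $x_1,\dots,x_j$, and for a completion
\begin{equation}\label{eq:triangular}
\tau_j=y_j(x_1,\dots,x_{j-1})+x_j/v .
\end{equation}
The same induction shows that adding $u$ to all arrival times adds $u$ to every $\tau_j$. Hence the coefficients of the arrival variables in the linear form $y_j$ sum to one.

Let $\mathfrak m_\pat$ be the finite product measure under which arrival variables have Lebesgue measure on $[s,T]$, while the requirements and the seed have their own laws. Put $g_j=\la_l$ if event $j$ is an arrival to class $l$, and $g_j=P_{kl}$ if it is a move from $k$ to $l\ge0$. Set $g_j^\ep$ and $\bar g_j$ equal to zero outside $[s,T]$.

Let $S_\pat$ be the set of $(x,w)$ that produce the pattern $\pat$ when the routing decisions of $\pat$ are imposed. It does not depend on $\ep$ or $Z$. Using the density of a Poisson process, and generating the routing decisions from independent uniform variables, we get
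\begin{equation}\label{eq:likelihood}
\E_Z[\varphi(\mathsf H^\ep);\,\pat]=\exp\Big(-\int_s^T|\la^\ep(t)|\dd t\Big)\int_{S_\pat}\varphi\,\prod_{j=1}^ng_j^\ep(\tau_j)\,\dd\mathfrak m_\pat .
\end{equation}
The same formula holds for the averaged network, with $\bar\la$ and $\bar g_j$.

\emph{Step 2: Weak convergence of the product.} We claim that, for all $\psi\in L^1(\mathfrak m_\pat)$,
\begin{equation}\label{eq:product}
\int\psi\prod_jg_j^\ep(\tau_j)\,\dd\mathfrak m_\pat\longrightarrow\int\psi\prod_j\bar g_j(\tau_j)\,\dd\mathfrak m_\pat .
\end{equation}
Telescope the difference, and in the $j$th term absorb $\prod_{i>j}\bar g_i(\tau_i)$ into $\psi$. With $U^\ep=g_j^\ep-\bar g_j$, it suffices to prove that
\begin{equation}\label{eq:term}
\int\psi\;U^\ep(\tau_j)\prod_{i<j}g_i^\ep(\tau_i)\,\dd\mathfrak m_\pat\longrightarrow0 .
\end{equation}
The factors depending on $\ep$ are uniformly bounded. We may therefore take $\psi=e^{i\langle\zeta,x\rangle}\chi(w)$ with $\chi$ bounded, since such functions span a dense subspace of $L^1(\mathfrak m_\pat)$. The product over $i<j$ does not involve $x_j$, so we integrate first in $x_j$.

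If $j$ is an arrival, this gives the factor $\widehat{U^\ep}(\zeta_j)$, which tends to zero by Lemma~\ref{lem:weak}. If $j$ is a completion in a class that is not sensitive, then $U^\ep=0$. In the remaining case, \eqref{eq:triangular} gives the factor $W^\ep(y_j)$, where
\[
W^\ep(y)=\int U^\ep(y+r/v)\,e^{i\zeta_jr}F_k(\dd r).
\]
By Plancherel's theorem,
\[
\|W^\ep\|_2^2=\frac1{2\pi}\int|\widehat{U^\ep}(\xi)|^2\,|\widehat F_k(\zeta_j-\xi/v)|^2\,\dd\xi .
\]
The functions $\widehat{U^\ep}$ are bounded in $L^\infty$ and in $L^2$, and tend to zero pointwise. Since $F_k$ is Rajchman, it follows that $\|W^\ep\|_2\to0$. Some arrival variable has a nonzero coefficient in $y_j$. Integrating in that variable gives $\int|W^\ep(y_j)|\,\dd\mathfrak m_\pat\le C_\pat\|W^\ep\|_2$, which proves \eqref{eq:term}.

\emph{Step 3: Summation over patterns.} The exponential in \eqref{eq:likelihood} converges by Lemma~\ref{lem:weak}. Together with \eqref{eq:product}, this proves convergence on each pattern. For $0\le\varphi\le1$, Fatou's lemma now gives $\liminf\E_Z\varphi(\mathsf H^\ep)\ge\E\varphi(\bar{\mathsf H})$. The same bound for $1-\varphi$ yields \eqref{eq:setwise}.
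\end{proof}

\begin{remark}
The proof uses only the weak convergence of the coefficients, which also holds for the nonstationary environments of \cite{LHTY1}. To recover the main theorem of that paper, take one class with immediate exit and uniformly distributed requirements. Convert the requirement of a job arriving at time $t$ into its service time by the quantile function of the service law at $t$. The number of busy servers, the accumulated input and the storage process are then measurable functions of the history.
\end{remark}

\subsection{Tightness at large times}\label{sec:tight}

\begin{proposition}\label{prop:tight}
Assume Hypotheses~\ref{hyp:env}, \ref{hyp:coef} and~\ref{hyp:long}\emph{(b)}, with all $F_k$ Rajchman. There are constants $\eta,C_0>0$ and a function $\omega(R)$ tending to zero as $R\to\infty$, all independent of $Z$ and $\ep$, with the following property. Let $s\le u$, $R\ge1$ and $\Gamma_\ep(u,R)\le\eta$. Then, with $\PP_Z$-probability at least $1-\omega(R)$,
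\begin{equation}\label{eq:good}
|Q^\ep_s(u)|\le C_0R,\quad\text{and every service in progress at $u$ ends by $u+R$.}
\end{equation}
\end{proposition}

\begin{proof}
We may take $u=0$ and $R$ large. Write $Q=Q^\ep_s$. Two numbers $\ga,\eta\in(0,1]$ will be fixed in Step 4.

\emph{Step 1: A pathwise contraction.} There are $\delta>0$ and $n_*$ such that every trajectory satisfies, for $n\ge n_*$,
\begin{equation}\label{eq:contract}
|Q(a)|\le n\ \text{ and }\ \Delta(a,a+\ka n)\le\delta n\quad\Longrightarrow\quad|Q(a+\ka n)|\le n/2 .
\end{equation}
Otherwise there would be counterexamples with $n_i\to\infty$ and discrepancy $o(n_i)$. After rescaling, they satisfy \eqref{eq:fluid} up to a uniform error $o(1)$, with $c$-Lipschitz functions $b_k$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to some $q$ with $|q(\ka)|\ge1/2$. This contradicts fluid stability.

\emph{Step 2: Long services.} Let $\mathcal B$ be the event that some service starting at a time $\sigma\le0$ is longer than $\ga(R+|\sigma|)$. By Lemma~\ref{lem:count},
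\[
\PP_Z(\mathcal B)\le C\sum_{i\ge0}G\big((\ga(R+i),\infty)\big).
\]
This tends to zero as $R\to\infty$, because the means are finite. Outside $\mathcal B$, every service in progress at a time $t\le0$ has remaining length at most $\ga(R+|t|)$. This gives the second part of \eqref{eq:good}.

\emph{Step 3: Dyadic windows.} Put $C_0=3+2\ka\Lambda$. If $|s|<2\ka R$, then $|Q(0)|$ is dominated by a Poisson variable of mean $2\ka\Lambda R$, and we are done. Otherwise define
\[
n_j=2^jR',\qquad t_j=-\ka(2^{j+1}-2)R',\qquad j\ge0,
\]
choosing $R'\in[R,3R]$ so that $t_J=s$ for some $J\ge1$. The window $(t_j,t_{j-1}]$ has length $\ka n_j$ and lies in $[-2\ka n_j,0]$. Suppose that
\begin{equation}\label{eq:windows}
\Delta(t_j,t_{j-1})\le\delta n_j\qquad\text{for }1\le j\le J .
\end{equation}
Starting from $Q(t_J)=0$, repeated use of \eqref{eq:contract} gives $|Q(0)|\le R'\le3R$. It remains to bound the probability that \eqref{eq:windows} fails.

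\emph{Step 4: The discrepancy in one window.} Fix $j$, and write $a=t_j$ and $n=n_j$. For a class $k$, let $(\sigma_i,r_i)$ be the starting times and requirements of its successive services started after $a$. For $I=(a,t]$ with $t\le t_{j-1}$, consider
\begin{align*}
X_1&=A_l(I)-\int_I\la_l^\ep(y)\,\dd y,&
X_2&=\Phi_{kl}(I)-\sum_\tau P^\ep_{kl}(\tau),\\
X_3&=\sum_{\sigma_i\le t}\big(f^\ep_{kl}(\sigma_i+r_i)-h^\ep_{kl}(\sigma_i)\big),&
X_4&=\sum_{\sigma_i\le t}(r_i-m_k),
\end{align*}
where $\tau$ runs over the class $k$ completions in $I$.

The process $X_1$ is a martingale in $t$. Likewise $X_2$ and $X_3$ are martingales with bounded increments, indexed by completions and by starts respectively. By Lemma~\ref{lem:count}, all three have second moment at most $Cn$ at the end of the window. By Doob's inequality, they stay below $\ga n$ in absolute value outside an event of probability $C_\ga/n$.

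The $r_i$ are independent with law $F_k$, and at most $C_1\ka n$ of them are used, outside an event of probability $C/n$. Truncate them at $n$ and apply Kolmogorov's inequality. For large $R$, truncation changes the mean by less than $\ga/(2C_1\ka)$. Hence $\sup_t|X_4|\le\ga n$ outside a further event of probability $C_\ga\int\min(n,r^2/n)F_k(\dd r)$.

Since $\Gamma_\ep(0,R)\le\eta$, we have $|\int_I(\la^\ep-\bar\la)|\le4\ka\eta n$, and the integral of $(H^\ep)^2$ over the window is at most $2\ka\eta n$. Corollary~\ref{cor:bias} gives
\[
\int_{(t_j,t_{j-1}]}H^\ep\,\dd M\le(C_*\sqrt{2\eta}+\ga)\ka n
\]
outside an event of probability $C_\ga n^{-1/3}$.

At most $c$ services are in progress at either end of $I$. Outside $\mathcal B$, their remaining lengths are at most $3\ka\ga n$. Comparing completions with starts, we obtain
\begin{align*}
|\Phi_{kl}(I)-\bar P_{kl}D_k(I)|&\le|X_2|+|X_3|+c\int_IH^\ep\,\dd M+2c,\\
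|B_k(I)-m_kD_k(I)|&\le|X_4|+6c\ka\ga n+cm_k .
\end{align*}
Altogether $\Delta(t_j,t_{j-1})\le C_2(\ga+\sqrt\eta)n+C_2$, where $C_2$ does not depend on $\ga$ or $\eta$. This holds outside $\mathcal B$ and an event of probability at most
\[
e(n)=C_\ga\Big(n^{-1/3}+\int\min(n,r^2/n)\,G(\dd r)\Big).
\]
Fix $\ga$ and $\eta$ so that $C_2(\ga+\sqrt\eta)\le\delta/2$. For large $R$ the discrepancy is then at most $\delta n$.

\emph{Step 5: Summation.} We have $\sum_{j\ge1}\min(n_j,r^2/n_j)\le4r\min(1,r/R)$. Hence
\[
\sum_{j\ge1}e(n_j)\le CR^{-1/3}+C\int r\min(1,r/R)\,G(\dd r).
\]
This tends to zero by dominated convergence, and the proof is complete.
\end{proof}

\subsection{Homogenization at all times}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:env}, \ref{hyp:coef} and~\ref{hyp:long}, and suppose that all the $F_k$ are Rajchman. For $s\le0$ let $\cL^\ep_s=\PP_Z(Q^\ep_s(0)\in\cdot)$ and $\bar\cL_s=\PP(\bar Q_s(0)\in\cdot)$.
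\begin{itemize}
\item[(i)] There is a deterministic $\ep_0>0$ such that, for each $\ep<\ep_0$, almost surely $\cL^\ep_s$ converges in total variation as $s\to-\infty$ to a probability measure $\Pi^\ep$ depending on $Z$. Likewise $\bar\cL_s$ converges to a probability measure $\bar\Pi$.
\item[(ii)] Almost surely, $\displaystyle\lim_{\ep\to0}\sup_{s\le0}\|\cL^\ep_s-\bar\cL_s\|_{\TV}=0$.
\end{itemize}
\end{theorem}

\begin{proof}
A network started at $s'<s$ is still empty at time $s$ with probability at least $1-\Lambda(s-s')$. Hence $\cL^\ep_s$ and $\bar\cL_s$ are $\Lambda$-Lipschitz in $s$ for the total variation distance. Define the nonincreasing function
\[
d_\ep(T)=\sup_{s,s'\le-T}\|\cL^\ep_s-\cL^\ep_{s'}\|_{\TV},
\]
and define $\bar d(T)$ in the same way for the averaged network. We shall prove that
\begin{equation}\label{eq:forget}
\lim_{T\to\infty}d_\ep(T)=0\ \text{ a.s. for each }\ep<\ep_0,\qquad\lim_{T\to\infty}\limsup_{\ep\to0}d_\ep(T)=0\ \text{ a.s.}
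\end{equation}
The averaged network is the case of coefficients not depending on $z$, so this also gives $\bar d(T)\to0$.

\emph{Step 1: Infinitely many servers.} By \eqref{eq:open}, the number of services of a job is at most the number of Bernoulli$(p_0)$ trials needed for $K$ consecutive successes. Bound each requirement by a sum of $K$ independent variables with laws $F_1,\dots,F_K$. This shows that every sojourn time is stochastically dominated by an integrable variable $V$ whose law does not depend on $Z$, $\ep$ or the arrival time.

Jobs do not interact, so two networks started before $-T$ can share all jobs arriving after $-T$. They then differ at time $0$ only if an earlier job is still present. Thus $d_\ep(T)\le2\Lambda\E(V-T)^+$, which proves \eqref{eq:forget} in case (a).

\emph{Step 2: Emptying a network with finitely many servers.} Fix $R$, and choose $x$ such that $F_k((0,x])\ge1/2$ for all $k$. Put $N=\lceil KC_0R\rceil$ and $L=cR+Nx$. Suppose that \eqref{eq:good} holds at time $u$.

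Consider the event that, during $(u,u+L]$, no job arrives, every routing decision leads to a higher class or to the exit, and every new service lasts at most $x$. At most $N$ decisions and $N$ new services are involved. So this event has conditional probability at least $p=e^{-\Lambda L}(p_0/2)^N$. On it the total work to be done is at most $L$, and by non-idling the network is empty at time $u+L$.

\emph{Step 3: Coupling.} Let $s,s'\le-JL$. Run two networks from these times, independently given $Z$. Call a time $u_i=-iL$, $1\le i\le J$, \emph{good} if both networks satisfy \eqref{eq:good} at $u_i$. By Proposition~\ref{prop:tight}, the mean number of times that are not good is at most
\[
2J\omega(R)+\sum_{i=1}^J\one_{\{\Gamma_\ep(u_i,R)>\eta\}} .
\]
After a good time $u_i$, both networks are empty at $u_i+L$ with conditional probability at least $p^2$. The probability of at least $J/2$ good times with no such success is therefore at most $(1-p^2)^{J/2}$. After the first success we let the networks evolve together, which preserves their laws because the discipline is regular. By Markov's inequality,
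\begin{equation}\label{eq:coupling}
d_\ep(JL)\le4\omega(R)+(1-p^2)^{J/2}+\frac2J\sum_{i=1}^J\one_{\{\Gamma_\ep(u_i,R)>\eta\}} .
\end{equation}

Take expectations and let $J\to\infty$. This gives
\[
\E\Big[\lim_{T\to\infty}d_\ep(T)\Big]\le4\omega(R)+2\PP(\Gamma_\ep(0,R)>\eta).
\]
Letting $R\to\infty$ and using Lemma~\ref{lem:Gamma}(ii), we get the first part of \eqref{eq:forget}. For fixed $R$ and $J$, Lemma~\ref{lem:Gamma}(i) shows that almost surely the sum in \eqref{eq:coupling} vanishes for all small $\ep$. Letting $J\to\infty$ and then $R\to\infty$ gives the second part.

\emph{Step 4: Conclusion.} Assertion (i) follows from \eqref{eq:forget} and the completeness of the total variation metric. For each $s$, Theorem~\ref{thm:finite} and Scheff\'e's lemma give $\|\cL^\ep_s-\bar\cL_s\|_{\TV}\to0$. By the Lipschitz bound, this convergence is uniform on $[-T,0]$. For $s<-T$,
\[
\|\cL^\ep_s-\bar\cL_s\|_{\TV}\le d_\ep(T)+\|\cL^\ep_{-T}-\bar\cL_{-T}\|_{\TV}+\bar d(T).
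\]
Let $\ep\to0$ and then $T\to\infty$ to obtain (ii).
\end{proof}

For a network started at time zero, the theorem takes the following form.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, for each $\ep<\ep_0$,
\[
\lim_{t\to\infty}\E\big\|\PP_Z(Q^\ep_0(t)\in\cdot)-\Pi^\ep\circ\theta_{t/\ep}\big\|_{\TV}=0 .
\]
Moreover, as $\ep\to0$,
\[
\E\|\Pi^\ep-\bar\Pi\|_{\TV}\to0\qquad\text{and}\qquad\sup_{t\ge0}\E\big\|\PP_Z(Q^\ep_0(t)\in\cdot)-\PP(\bar Q_0(t)\in\cdot)\big\|_{\TV}\to0 .
\]
\end{corollary}

\begin{proof}
We have $\PP_Z(Q^\ep_0(t)\in\cdot)=\cL^\ep_{-t}\circ\theta_{t/\ep}$. The claims follow from Theorem~\ref{thm:main} by stationarity and bounded convergence.
\end{proof}

\section{Resonance and Conclusions}\label{sec:res}

We now show that the Rajchman condition cannot be weakened, and then examine how far randomness in the environment can replace it.

\subsection{Necessity of the Rajchman condition}

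\begin{theorem}\label{thm:sharp}
Let $F$ be a probability measure on $(0,\infty)$ that is not Rajchman. Let $Z_t=U+t$ modulo $2\pi$, with $U$ uniform. There is a sequence $\ep_n\to0$ for which the following holds, for every value of $U$.
\begin{itemize}
\item[(i)] There is a network of two infinite server stations, with $F_1=F$ and $F_2$ exponential, for which \eqref{eq:setwise} fails along $\ep_n$ on some finite horizon.
\item[(ii)] If $F$ has a finite mean, there is a network of two single server FIFO stations, with $F_1=F$ and $F_2$ exponential, that satisfies Hypotheses~\ref{hyp:coef} and~\ref{hyp:long}\emph{(b)} but is unstable: for some $\beta>0$ and all large $n$,
\[
\liminf_{t\to\infty}\PP_Z\big(|Q^{\ep_n}_0(t)|\ge\beta t\big)>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\xi_n\to\infty$ with $\widehat F(\xi_n)\to\ga e^{i\alpha}$ and $\ga>0$, and put $\ep_n=1/\xi_n$. Then
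\[
\ga_n:=\int\cos(\xi_nr-\alpha)F(\dd r)\longrightarrow\ga .
\]
Jobs arrive in class 1, then either leave or move to class 2, after which they leave. For a constant $a>0$, take
\[
\la_1(z)=a(1+\cos z),\qquad P_{12}(z)=\tfrac12\big(1+\cos(z-\alpha)\big).
\]
A direct integration gives, uniformly in $t,r\ge0$,
\begin{equation}\label{eq:resonance}
\int_0^t\la_1^{\ep_n}(u)P_{12}^{\ep_n}(u+r)\,\dd u=at\Big(\frac12+\frac14\cos(\xi_nr-\alpha)\Big)+O(\ep_n).
\end{equation}

(i) The number of jobs that enter class 2 during $[0,T]$ is Poisson. By \eqref{eq:resonance}, its mean exceeds the corresponding mean in the averaged network by
\[
\frac a4\int(T-r)^+\cos(\xi_nr-\alpha)F(\dd r)+O(\ep_n)\ge\frac{aT}4\Big(\ga_n-\int\min(1,r/T)F(\dd r)\Big)-O(\ep_n).
\]
For large fixed $T$, the right side has a positive limit. So this number does not converge in law to its averaged counterpart.

(ii) Take $a=\ga/(32m_1)$, and give station 2 the service rate $a(\frac12+\frac\ga8)$. The averaged loads are $\ga/32$ and $1/(1+\ga/4)$, so the tandem is fluid stable.

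The mean busy time of station 1 in $[0,t]$ is at most $am_1t+O(1)$, and $\la_1\le2a$. Hence the mean number of arrivals in $[0,t]$ that wait at station 1 is at most $a\ga t/16+O(1)$. Every other job leaves station 1 at its arrival time plus its requirement. By \eqref{eq:resonance}, the mean number of arrivals in $[0,t]$ that eventually enter class 2 is at least $at(\frac12+\frac{\ga_n}4-\frac\ga{16})-O(1)$.

Station 2 completes at most $at(\frac12+\frac\ga8)$ services on average. Thus, for large $n$ and $t$,
\[
\E_Z|Q^{\ep_n}_0(t)|\ge at\Big(\frac{\ga_n}4-\frac{3\ga}{16}\Big)-O(1)\ge\frac{a\ga t}{32}.
\]
Also $\E_Z|Q^{\ep_n}_0(t)|^2=O(t^2)$, by comparison with the number of arrivals. The Paley--Zygmund inequality gives the claim with $\beta=a\ga/64$.
\end{proof}

\subsection{Environments with a trivial remote past}

Let $\cF_t$ be the completion of $\sigma(Z_u;\,u\le t)$. We say that $Z$ has a \emph{trivial remote past} if $\bigcap_t\cF_t$ is trivial. Examples are stationary irreducible finite Markov chains and Ornstein--Uhlenbeck processes. More generally, this holds for any stationary process adapted to the past increments of a Brownian motion or a Poisson process.

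When service laws have atoms, several services may end at the same instant $t$ and see the same environment. In this subsection we therefore agree that, in the averaged network, the routing decisions made at one instant $t$ use a common matrix $P(t,\zeta)$, with $\zeta$ drawn afresh from $\pi$. This changes nothing if there are no ties.

\begin{theorem}\label{thm:K}
\emph{(i)} Assume Hypotheses~\ref{hyp:env} and~\ref{hyp:coef}, and let $Z$ have a trivial remote past. Fix arbitrary service laws, a discipline as in Section~\ref{sec:network}, and $s<T$. With the above convention, almost surely \eqref{eq:setwise} holds for all bounded measurable $\varphi$.

\emph{(ii)} There are a $\{0,1\}$-valued environment with a trivial remote past and a single server queue with two classes and deterministic services, satisfying Hypotheses~\ref{hyp:env}, \ref{hyp:coef} and~\ref{hyp:long}\emph{(b)}, with the following property. The averaged load is below $0.6$, but for all $\ep$ in a sequence tending to zero, almost surely
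\[
\PP_Z\big(|Q^\ep_0(t)|\to\infty\text{ as }t\to\infty\big)>0 .
\]
\end{theorem}

\begin{proof}[Proof of \emph{(i)}]
\emph{Step 1: A multiple ergodic average.} Let $f_1,\dots,f_n$ be bounded and measurable, let $a_1<\dots<a_n$, and let $I$ be a bounded interval. We claim that almost surely
\begin{equation}\label{eq:multi}
\int_I\prod_{j=1}^nf_j(Z_{(u+a_j)/\ep})\,\dd u\longrightarrow|I|\prod_{j=1}^n\pi(f_j).
\end{equation}
We use a martingale approximation in the spirit of Derrien and Lesigne \cite{DL}. The case $n=1$ is Birkhoff's theorem, and by induction we may assume $\pi(f_n)=0$. With $y=1/\ep$ and $X_j(t)=f_j(Z_t)$, the integral equals
\[
S(y)=\frac1y\int_{yI}\prod_jX_j(u+a_jy)\,\dd u .
\]
By Birkhoff's theorem, replacing one $X_j$ by another bounded process $X'(t)=X'(0)\circ\theta_t$ changes $\limsup_{y\to\infty}|S(y)|$ by at most $C\,\E|X_j(0)-X'(0)|$.

First replace $X_n(0)$ by $X_n(0)-\E[X_n(0)\mid\cF_{-L}]$. The error vanishes as $L\to\infty$, by reverse martingale convergence. Then replace each process by its backward average $\phi_b*X_j$, with $b\le1$. This error vanishes as $b\to0$, by Lebesgue's differentiation theorem and stationarity. We may thus assume that all the $X_j$ are bounded, Lipschitz and adapted, and that $\E[X_n(t)\mid\cF_{t-L-1}]=0$.

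If $(a_n-a_{n-1})y>L+1$, the integrand at $u$ is $\cF_{u+a_ny}$-measurable and is centered given $\cF_{u+a_ny-L-1}$. Cut $yI$ into blocks of length $L+1$. The integrals over the even blocks are bounded martingale differences, and so are those over the odd blocks. By Azuma's inequality, $\PP(|S(y)|>\delta)$ decays exponentially in $y$ for every $\delta>0$. Hence $S(y)\to0$ almost surely along $h\mathbb N$, for each rational $h\in(0,1]$. Since $|S(y)-S(y')|\le Ch+C/y$ for $|y-y'|\le h$, this proves \eqref{eq:multi}.

\emph{Step 2: Application to a pattern.} Arrivals almost surely do not coincide with other events, so we ignore patterns in which they do. In \eqref{eq:likelihood}, merge the factors that belong to one instant. The merged factors, still denoted by $g_j$, satisfy the assumptions of Lemma~\ref{lem:weak}. Their averages $\bar g_j$ give the likelihood of the averaged network under our convention.

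Take as coordinates the first arrival time $u$, the differences between the other arrival times and $u$, the requirements and the seed. The event times become $u+a_j$, where the $a_j$ do not depend on $u$ and are distinct on $S_\pat$. For fixed distinct $a_j$, relations \eqref{eq:step} and \eqref{eq:multi} show that almost surely
\[
\prod_jg_j^\ep(u+a_j)\longrightarrow\prod_j\bar g_j(u+a_j)\qquad\text{weakly in }L^2(\dd u).
\]
By Fubini's theorem, for almost every $Z$ this holds for almost every value of the other coordinates for which the $a_j$ are distinct. Dominated convergence then gives the convergence of \eqref{eq:likelihood} for every $\varphi$. We conclude as in Step 3 of the proof of Theorem~\ref{thm:finite}.
\end{proof}

\begin{proof}[Proof of \emph{(ii)}]
\emph{Step 1: Construction.} Jobs arrive in class 1 at the constant rate $1/2$. Class 1 services last $1$, and class 2 services last $\sqrt2$. We take $P_{12}(z)=z$; all other completions are followed by departure. Class 2 has priority.

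Put $\ell=1+\sqrt2$, $L_k=4^k$ and $\delta_k=2^{-k}/10$ for $k\ge1$. A number $i+j\sqrt2$ with integers $i>j\ge0$ is never an integer multiple of $\ell$, and a bounded set contains finitely many such numbers. So we can choose $\ep_k\in(0,1/k)$ such that
\begin{equation}\label{eq:dioph}
|i+j\sqrt2-h\ell|\ge\ep_k\qquad\text{for all integers $i>j\ge0$ and $|h|\le2L_k$.}
\end{equation}
Let $\mathcal C_k$ be the comb formed by the $2L_k$ disjoint teeth $h\ell/\ep_k+[0,1)$, $0\le h<2L_k$. Let $\Xi_k$ be independent Poisson processes on $\R$ with intensities $\delta_k/(2L_k)$. Set $Z_t=1$ if $t\in\bigcup_k(\Xi_k+\mathcal C_k)$, and $Z_t=0$ otherwise.

This process is stationary and ergodic. Since $Z_t$ depends only on the Poisson points in $(-\infty,t]$, its remote past is trivial by Kolmogorov's zero-one law. We have $\PP(Z_0=1)\le\sum_k\delta_k=1/10$. The averaged load is therefore at most $(1+\sqrt2/10)/2<0.6$, and the queue is fluid stable.

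\emph{Step 2: A server that never idles.} Let $\ep=\ep_k$, and let $T_1<T_2<\cdots$ be the arrival times. As long as the server does not idle after $T_1$, class 1 services end at the times
\[
t_1=T_1+1,\qquad t_{n+1}=t_n+1+\sqrt2\,Z_{t_n/\ep}.
\]
We study this recursion for all $n$, under the joint law of $Z$ and $T_1$. Call step $n$ \emph{short} if $Z_{t_n/\ep}=0$, and \emph{long} otherwise. Reveal $T_1$ and all $\Xi_j$ with $j\ne k$ at the outset. At step $n$, reveal $\Xi_k$ on the set $t_n/\ep-\mathcal C_k$.

If step $n$ is short, each difference $t_{n+1}-t_{n'}$ with $n'\le n$ has the form $i+j\sqrt2$ with $i>j\ge0$. By \eqref{eq:dioph}, the set $t_{n+1}/\ep-\mathcal C_k$ is then disjoint from all the sets revealed so far. Hence, with conditional probability $q_k=1-e^{-\delta_k/2}$, the point $t_{n+1}/\ep$ lies in one of the first $L_k$ teeth of a comb of $\Xi_k+\mathcal C_k$. A long step leads from one tooth to the next, so in that case at least $L_k$ long steps follow.

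The runs of long steps that follow different short steps are disjoint. Let $N_n$ count the short steps among the first $n$. The strong law for bounded martingale differences gives $n-N_n\ge L_kq_kN_n-o(n)$ almost surely. Therefore
\[
\liminf_{n\to\infty}\frac{t_n}n\ge1+\sqrt2\,\frac{L_kq_k}{1+L_kq_k}.
\]
Since $L_kq_k\to\infty$, the right side exceeds $2.2$ for all large $k$.

\emph{Step 3: Instability.} Fix such a $k$, and condition on $Z$ and $T_1$. We have $t_n-T_1\ge1$ for all $n$, and $t_n-T_1\ge2.2\,n$ for all large $n$. The gaps $T_{n+1}-T_n$ are independent exponential variables with mean $2$.

For every $N$, the first $N$ gaps have sum less than $1$ with positive probability. By the strong law, if $N$ is large then with positive probability the next $i$ gaps have sum less than $2.2(N+i)-1$ for every $i\ge1$. Thus, with positive probability, $T_{n+1}<t_n$ for all $n$. On this event the server never idles after $T_1$. Departures then occur at asymptotic rate at most $1/2.2$, while arrivals occur at rate $1/2$, so $|Q^\ep_0(t)|\to\infty$.
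\end{proof}

\subsection{Conclusion and open questions}

Ergodicity alone allows one to average a fast environment that acts only on arrivals. Once the environment also acts at service completions, the network must forget its phase between one completion and the next. Theorems~\ref{thm:finite} and~\ref{thm:sharp} show that the service laws guarantee this in every ergodic environment exactly when they are Rajchman. For the networks of Hypothesis~\ref{hyp:long}, the same condition preserves stability and the steady state. Theorem~\ref{thm:K} shows that these large time conclusions do not follow from finite horizon homogenization.

Several cases remain open. Proposition~\ref{prop:L2} uses that a service ends at its starting time plus its requirement, and that there are finitely many servers. Our large time results therefore do not cover preemptive disciplines, or networks that mix finite and infinite server stations. They also exclude explicit time-of-day effects. Finally, it would be interesting to characterize the environments in which Theorem~\ref{thm:main} holds for all service laws, since a trivial remote past is not sufficient.

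\begin{thebibliography}{99}

\bibitem{An} V. V. Anisimov. \emph{Switching Processes in Queueing Models}. ISTE and Wiley, 2008.

\bibitem{APZ} A. Arapostathis, G. Pang and Y. Zheng. Exponential ergodicity and steady-state approximations for a class of Markov processes under fast regime switching. arXiv:1909.05733.

\bibitem{Br} M. Bramson. Stability of queueing networks. \emph{Probab. Surv.} 5 (2008), 169--345.

\bibitem{Dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5 (1995), 49--77.

\bibitem{DW} J. G. Dai and G. Weiss. Stability and instability of fluid models for reentrant lines. \emph{Math. Oper. Res.} 21 (1996), 115--134.

\bibitem{DL} J.-M. Derrien and E. Lesigne. Un th\'eor\`eme ergodique polynomial ponctuel pour les endomorphismes exacts et les K-syst\`emes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32 (1996), 765--778.

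\bibitem{Ga} D. Gamarnik. Using fluid models to prove stability of adversarial queueing networks. \emph{IEEE Trans. Automat. Control} 45 (2000), 741--746.

\bibitem{HLM} M. Heemskerk, J. van Leeuwaarden and M. Mandjes. Scaling limits for infinite-server systems in a random environment. arXiv:1602.00499.

\bibitem{JMDW} H. M. Jansen, M. Mandjes, K. De Turck and S. Wittevrongel. Diffusion limits for networks of Markov-modulated infinite-server queues. arXiv:1712.04251.

\bibitem{KDO} R. Krenzler, H. Daduna and S. Otten. Randomization for Markov chains with applications to networks in a random environment. arXiv:1407.8378.

\bibitem{LY} A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.} 186 (1973), 481--488.

\bibitem{LHTY1} Y. Liu, H. Honnappa, S. Tindel and N. K. Yip. Infinite server queues in a random fast oscillatory environment. arXiv:2004.05034.

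\bibitem{LHTY2} Y. Liu, H. Honnappa, S. Tindel and N. K. Yip. Diffusion approximations for $\mathrm{Cox}/G_t/\infty$ queues in a fast oscillatory random environment. arXiv:2108.12890.

\bibitem{Ly} R. Lyons. Seventy years of Rajchman measures. \emph{J. Fourier Anal. Appl.}, Kahane special issue (1995), 363--377.

\bibitem{RS} A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Problems Inform. Transmission} 28 (1992), 199--220.

\bibitem{YZ} G. Yin and Q. Zhang. \emph{Continuous-Time Markov Chains and Applications: A Singular Perturbation Approach}. Springer, 1998.

\bibitem{ZHG} Z. Zheng, H. Honnappa and P. W. Glynn. Approximating systems fed by Poisson processes with rapidly changing arrival rates. arXiv:1807.06805.

\end{thebibliography}

\end{document}
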